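\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\theoremstyle{remark}
\newtheorem{rema}{Remark}

\title{Solving the additive eigenvalue problem of a 2D-traffic system by counting queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note gives a short proof of Farhi's eigenvalue theorem for the
  minplus model of two circular roads sharing one junction with a priority
  rule. The theorem states that the dynamics has an additive eigenvalue
  satisfying an explicit max-min equation. We take the queue lengths as
  unknowns. For a positive eigenvalue, two queues and two minplus equations
  remain, and the sum of these equations gives the formula. The same
  computation gives the eigenvector, with no distinction between the free,
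  saturation and recession phases. It also shows that every positive
  eigenvalue satisfies the equation. Farhi's result on the uniqueness of the
  positive eigenvalue, for a long non priority road and a positive density
  below the freezing threshold, follows at once.
\end{abstract}

%--------------------------
\section{Introduction}
%--------------------------

The subject of this note is the additive eigenvalue problem solved by Farhi
in~\cite{Far09}. It comes from a model of two circular roads with a common
junction, where one road has priority over the other~\cite{Far08}. The
eigenvalue, as a function of the density of vehicles, is used
in~\cite{FGQ11a,FGQ11b} to approximate the fundamental diagram of this system.

The proof in~\cite{Far09} reduces the problem to four variables, by an
induction on the road sizes and a minplus Kleene star. It then exhibits four
eigenvectors, one per traffic phase, and checks four inequalities for each of
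them. Uniqueness is obtained separately, from the theory of stochastic optimal
control. The account in~\cite{FGQ11a} relies on the same reduction and also
proceeds phase by phase, and~\cite{FGQ11b} quotes the result. General methods
for systems with priorities have been developed since~\cite{ABG15,ACG24}.

We derive the formula directly from the equations, and use no outside result
other than the intermediate value theorem. Theorem~\ref{eigen} and
Corollary~\ref{phases} below contain Theorem~2 of~\cite{Far09} and its list of
phases, and Theorem~\ref{unique} contains Theorem~3 of~\cite{Far09}. The
reduction to four variables is proved again as well.

Several ingredients are borrowed. The reduced system $(S)$, the bound
$\lambda\leq 1/4$, and the fact that the junction does not delay the priority
road when $\lambda>0$ are in~\cite{Far09}. Our unknowns are, up to a shift by
$\lambda$, sums of the cell occupancies which serve in~\cite{FGQ11b} to display
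the positions of the cars. The shape of a stationary road in Lemma~\ref{road},
a free part followed by a congested part, is classical in kinematic wave theory
(see for example~\cite[Section~6]{JCP10}). The simplification comes from writing
the eigenvalue problem in these unknowns, and from the identity~(\ref{key}).

All formulas are written in the usual algebra, and all unknowns are real. The
integers $n,m\geq 2$ are the sizes of the non priority road and of the priority
road. The dynamics is:
\[
(DS):\quad
\left\{
\begin{aligned}
  x_i^{k+1}&=\min\{a_{i-1}+x_{i-1}^k,\;1-a_i+x_{i+1}^k\},
     \qquad i\neq 1,n,n+1,n+m,\\
  x_n^{k+1}&=\min\{a_{n-1}+x_{n-1}^k,\;\bar a+x_1^k+x_{n+1}^k-x_{n+m}^{k+1}\},\\
  x_{n+m}^{k+1}&=\min\{a_{n+m-1}+x_{n+m-1}^k,\;\bar a+x_1^k+x_{n+1}^k-x_n^k\},\\
  x_1^{k+1}&=\min\{a_n+(x_n^k+x_{n+m}^k)/2,\;1-a_1+x_2^k\},\\
  x_{n+1}^{k+1}&=\min\{a_{n+m}+(x_n^k+x_{n+m}^k)/2,\;1-a_{n+1}+x_{n+2}^k\},
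\end{aligned}
\right.
\]
where $0\leq a_i\leq 1$ for $1\leq i\leq n+m$, and $\bar a=1-a_n-a_{n+m}\geq 0$.
The number of cells, the number of vehicles and the density are:
\[
  N=n+m-1,\qquad A=\sum_{i=1}^{n+m}a_i\in[0,N],\qquad d=A/N.
\]
In the last two equations we place $a_n$ and $a_{n+m}$ as in the eigenvalue
problem of~\cite{Far09}. The opposite convention also occurs there. Exchanging
these two numbers changes neither the constraints nor $d$, so both conventions
are covered.

%-----------------------------------------------------
\section{Reducing the additive eigenvalue problem}
%-----------------------------------------------------

Put $h=(x_n+x_{n+m})/2$. A real $\lambda$ is an eigenvalue of $(DS)$ if some
$x\in\mathbb R^{n+m}$ satisfies:
\[
(EV):\quad
\left\{
\begin{aligned}
  \lambda+x_i&=\min\{a_{i-1}+x_{i-1},\;1-a_i+x_{i+1}\},
     \qquad i\neq 1,n,n+1,n+m,\\
  \lambda+x_n&=\min\{a_{n-1}+x_{n-1},\;\bar a+x_1+x_{n+1}-x_{n+m}-\lambda\},\\
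  \lambda+x_{n+m}&=\min\{a_{n+m-1}+x_{n+m-1},\;\bar a+x_1+x_{n+1}-x_n\},\\
  \lambda+x_1&=\min\{a_n+h,\;1-a_1+x_2\},\\
  \lambda+x_{n+1}&=\min\{a_{n+m}+h,\;1-a_{n+1}+x_{n+2}\}.
\end{aligned}
\right.
\]
With $b=a_1+\dots+a_{n-1}$ and $b'=a_{n+1}+\dots+a_{n+m-1}$, the system of four
variables for which the theorem of~\cite{Far09} is stated is:
\[
(S):\quad
\left\{
\begin{aligned}
  x_n&=\min\{b-(n-1)\lambda+x_1,\;\bar a-2\lambda+x_1+x_{n+1}-x_{n+m}\},\\
  x_{n+m}&=\min\{b'-(m-1)\lambda+x_{n+1},\;\bar a-\lambda+x_1+x_{n+1}-x_n\},\\
  x_1&=\min\{a_n-\lambda+h,\;(n-1)(1-\lambda)-b+x_n\},\\
  x_{n+1}&=\min\{a_{n+m}-\lambda+h,\;(m-1)(1-\lambda)-b'+x_{n+m}\}.
\end{aligned}
\right.
\]
We take as new unknowns:
\begin{equation}\label{queues}
\begin{aligned}
  U&=b-(n-1)\lambda+x_1-x_n, &\qquad u&=a_n-\lambda+h-x_1,\\
  V&=b'-(m-1)\lambda+x_{n+1}-x_{n+m}, & v&=a_{n+m}-\lambda+h-x_{n+1}.
\end{aligned}
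\end{equation}
In terms of traffic, $U$ and $V$ are the queues on the two roads, and $u$ and
$v$ are the queues inside the junction waiting to enter these roads. We also put:
\[
  c=1-2\lambda,\qquad T=A-(n+m)\lambda.
\]

\begin{theo}\label{change}
  For each real $\lambda$, the formulas (\ref{queues}) give a bijection between
  the solutions of $(S)$, up to an additive constant, and the solutions of:
  \begin{align}
    &\min\{U,\;1-4\lambda-u-v\}=0,\label{Q1}\\
    &\min\{V,\;1-3\lambda-u-v\}=0,\label{Q2}\\
    (Q):\qquad &\min\{u,\;(n-1)c-U\}=0,\label{Q3}\\
    &\min\{v,\;(m-1)c-V\}=0,\label{Q4}\\
    &u+v+U+V=T.\label{Q5}
  \end{align}
  These systems have no solution if $\lambda>1/4$.
\end{theo}

\begin{proof}
Subtract from each equation of $(S)$ its left-hand side, and use
\begin{equation}\label{junction}
  \bar a+x_1+x_{n+1}-x_n-x_{n+m}=1-2\lambda-u-v.
\end{equation}
This gives (\ref{Q1})--(\ref{Q4}). The sum of the formulas (\ref{queues}) is
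(\ref{Q5}). Conversely, fix the additive constant by $h=0$. Given $(u,v,U,V)$,
the formulas (\ref{queues}) determine $x_1,x_{n+1}$, then $x_n,x_{n+m}$, and
these satisfy $x_n+x_{n+m}=0$ exactly when (\ref{Q5}) holds. Finally, $(Q)$
implies $0\leq u+v\leq 1-4\lambda$.
\end{proof}

To pass from $(S)$ to $(EV)$, we only need to know that a queue fills a road
from its end.

\begin{lemm}\label{road}
  Let $c>0$, $k\geq 1$ and $p,q,W\in\mathbb R$. There exists $y\in\mathbb R^k$
  with sum $W$ such that
  \begin{equation}\label{chain}
    \min\{p,c-y_1\}=0,\qquad \min\{y_i,c-y_{i+1}\}=0\;\;(1\leq i<k),\qquad
    \min\{y_k,q\}=0
  \end{equation}
  if and only if $\min\{p,kc-W\}=\min\{W,q\}=0$. This $y$ is then unique.
\end{lemm}

\begin{proof}
Both conditions imply $0\leq W\leq kc$, so we assume this. In (\ref{chain}) we
have $0\leq y_i\leq c$, and $y_i>0$ forces $y_{i+1}=c$. Hence
\[
  y=(0,\dots,0,\theta,c,\dots,c),\qquad 0\leq\theta\leq c,
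\]
where either run may be empty. Exactly one such vector has sum $W$, and it
satisfies the middle equations of (\ref{chain}). For this vector, $c-y_1$ and
$kc-W$ are both zero or both positive, and so are $y_k$ and $W$. We may therefore
replace $c-y_1$ by $kc-W$ in the first equation, and $y_k$ by $W$ in the last.
\end{proof}

\begin{coro}\label{reduction}
  For each real $\lambda$, every solution of $(EV)$ restricts to a solution of
  $(S)$, and every solution of $(S)$ extends uniquely to a solution of $(EV)$.
\end{coro}

\begin{proof}
Put $y_i=a_i-\lambda+x_i-x_{i+1}$ for $i\neq n,n+m$. For given $x_1$ and $x_n$,
choosing $x_2,\dots,x_{n-1}$ amounts to choosing $y_1,\dots,y_{n-1}$ with sum
$U$. Likewise the $y_i$ of the other road have sum $V$. Subtract from each
equation of $(EV)$ its left-hand side, and use (\ref{junction}). We obtain one
system (\ref{chain}) for each road, with $(k,p,q,W)$ equal to
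\[
  (n-1,\;u,\;1-4\lambda-u-v,\;U)\qquad\text{and}\qquad
  (m-1,\;v,\;1-3\lambda-u-v,\;V).
\]
Thus $(EV)$, like $(S)$, implies $0\leq u+v\leq 1-4\lambda$, and we may assume
$c>0$. By Lemma~\ref{road}, the two systems are solvable, and then uniquely,
exactly when (\ref{Q1})--(\ref{Q4}) hold. These are the equations of $(S)$.
\end{proof}

%-------------------------------------
\section{Solving the system $(Q)$}
%-------------------------------------

We set $r=n/N$, $\rho=1/N$ and:
\[
  F(\lambda)=\min\Big\{d-(1+\rho)\lambda,\;\;\frac14-\lambda,\;\;
     r-d-(2r-1+\rho)\lambda\Big\}.
\]

\begin{theo}\label{eigen}
  The equation
  \begin{equation}\label{main}
    \max\{F(\lambda),\,-\lambda\}=0
  \end{equation}
  has a solution, and each of its solutions is an eigenvalue of $(S)$ and of
  $(EV)$. Conversely, each positive eigenvalue satisfies (\ref{main}), and its
  eigenvector is unique up to an additive constant.
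\end{theo}

\begin{rema}
  The meaning of $F$ is the following. Put $\alpha=1-4\lambda$ and
  $\beta=(n-1)c$. The three terms of $F(\lambda)$ are, in this order:
  \begin{equation}\label{terms}
    T/N,\qquad \alpha/4,\qquad (\alpha+\beta-T)/N.
  \end{equation}
  Here $T$ is the total queue, and $\alpha$ and $\beta$ are the room available
  for it in the junction and on the non priority road. So $F(\lambda)=0$ says
  that the queue fits, and that either there is no queue, or the junction has
  no room, or the queue takes all the room.
\end{rema}

\begin{proof}[Proof of Theorem~\ref{eigen}]
If $F(0)\leq 0$, then $\lambda=0$ solves (\ref{main}). Otherwise
$F(0)>0\geq F(1/4)$, so $F$ has a positive zero, which solves (\ref{main}).

By Theorem~\ref{change} and Corollary~\ref{reduction}, it remains to study $(Q)$.
Since the solutions of (\ref{main}) lie in $[0,1/4]$, and no eigenvalue exceeds
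$1/4$, there are two cases.
\begin{itemize}
  \item Let $0<\lambda\leq 1/4$, so that $c>0$ and $\beta>0$. Equation
    (\ref{Q1}) gives $1-3\lambda-u-v\geq\lambda>0$. Hence $V=0$ by (\ref{Q2}),
    and then $v=0$ by (\ref{Q4}). Conversely, (\ref{Q1}) and $v=V=0$ imply
    (\ref{Q2}) and (\ref{Q4}). What is left of $(Q)$ is:
    \[
      \min\{U,\alpha-u\}=0,\qquad \min\{u,\beta-U\}=0,\qquad u+U=T.
    \]
    Given the third equation, the second reads $u+\min\{0,\beta-T\}=0$. So these
    two have the single solution
    \begin{equation}\label{vector}
      u=\max\{0,T-\beta\},\qquad U=\min\{T,\beta\}.
    \end{equation}
    Now add the left-hand sides of the first two equations:
    \begin{equation}\label{key}
      \min\{U,\alpha-u\}+\min\{u,\beta-U\}=\min\{T,\;\beta,\;\alpha,\;\alpha+\beta-T\}.
    \end{equation}
    The first equation therefore holds for (\ref{vector}) if and only if the
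    right-hand side of (\ref{key}) is zero. By $\beta>0$ and (\ref{terms}), this
    means $F(\lambda)=0$, which is (\ref{main}).

  \item Let $\lambda=0$ solve (\ref{main}). Then $\min\{d,r-d\}\leq 0$, that is
    $A=0$ or $n\leq A\leq n+m-1$. A solution $(u,v,U,V)$ of $(Q)$ is $(0,0,0,0)$
    in the first case, and $(1,0,n-1,A-n)$ in the second.\qedhere
\end{itemize}
\end{proof}

The four traffic phases can be read from (\ref{main}).

\begin{coro}\label{phases}
  Let $d_1=(1+\rho)/4$ and $d_2=(2r+1-\rho)/4$. The following numbers are
  eigenvalues of $(S)$ and of $(EV)$:
  \begin{itemize}
    \item $d/(1+\rho)$, if $0\leq d\leq d_1$;
    \item $1/4$, if $d_1\leq d\leq d_2$;
    \item $(r-d)/(2r-1+\rho)$, if $r\neq d_2$ and $d$ lies between $r$ and $d_2$,
      ends included;
    \item every $\lambda\in[0,1/4]$, if $d=r=d_2$;
    \item $0$, if $r\leq d\leq 1$.
  \end{itemize}
  There is no other positive eigenvalue.
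\end{coro}

\begin{proof}
As $\lambda$ goes from $0$ to $1/4$, the first term of $F$ goes affinely from $d$
to $d-d_1$, and the third from $r-d$ to $d_2-d$. By (\ref{terms}) their sum is
positive, so $F$ vanishes wherever one of them does. The second term vanishes
only at $1/4$, where $F=\min\{d-d_1,0,d_2-d\}$. Hence the first four items list
the zeros of $F$ in $[0,1/4]$. In the last item, $F(0)\leq 0$.
\end{proof}

\begin{rema}
  The converse in Theorem~\ref{eigen} needs $\lambda>0$. At $\lambda=0$ the two
  roads play the same role in $(Q)$, so $(0,1,A-m,m-1)$ is a solution whenever
  $A\geq m$. For $m\leq A<n$, this gives the eigenvalue $0$, which does not
  satisfy (\ref{main}). Also, any $\lambda<0$ such that $A=m+(n-m-1)\lambda$ is
  an eigenvalue, with $(u,v,U,V)=(0,\,1-3\lambda,\,0,\,(m-1)c)$.
\end{rema}

\begin{theo}\label{unique}
  If $r\geq 1/2$, that is $n\geq m-1$, the only solution of (\ref{main}) is:
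  \[
    \lambda^*=\max\Big\{\min\Big\{\frac{d}{1+\rho},\;\frac14,\;
       \frac{r-d}{2r-1+\rho}\Big\},\;0\Big\}.
  \]
  If moreover $0<d<r$, then $\lambda^*$ is positive, and it is the only positive
  eigenvalue of $(S)$ and of $(EV)$.
\end{theo}

\begin{proof}
Divide the first and third terms of $F$ by the positive numbers $1+\rho$ and
$2r-1+\rho$. This does not change the sign of the left-hand side of (\ref{main}),
and turns it into $\lambda^*-\lambda$. If $0<d<r$, the three numbers in the
minimum are positive, and Theorem~\ref{eigen} gives the last statement.
\end{proof}

%------------------------
\section{Conclusion}
%------------------------

Written in terms of queues, the eigenvalue problem depends on the initial
positions of the vehicles only through their number. For a positive eigenvalue,
the whole queue waits on the non priority road, and overflows into the junction
once this road is full. This is the single eigenvector (\ref{vector}), valid in
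the three moving phases, and the identity (\ref{key}) shows that Farhi's equation
is exactly the condition for it to be a solution. Existence for all densities,
and uniqueness of the positive eigenvalue for $r\geq 1/2$ and $0<d<r$, thus come
from one computation.

\end{document}
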